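# On the overlap needed for overrelaxation in parallel multisplitting methods for symmetric H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multisplitting method of Martins and Trigo in its SOR form, for symmetric H-matrices with positive diagonal and splittings without cancellation. With $k$ layers of overlap, the largest bound on the relaxation factors that guarantees convergence on this whole class is $2-(c\ln k+O(\ln\ln k))/k$ as $k\to\infty$. Here $c=3$ for one sweep, $c=4$ for two sweeps on subdomains, and $c=5$ for two sweeps with general splittings. The matching divergent examples are Stieltjes matrices.

*AMS Mathematics Subject Classification:* 65F10

*Key Words:* multisplitting, H-matrix, overlap, modified SOR method, divergence.

## 1. Introduction

Let

$$Ax=b,\qquad A=D-B\in R^{n,n},\qquad D=\operatorname{diag}(A), \tag{1.1}$$

be a nonsingular linear system. In the multisplitting methods of O'Leary and White [1], each processor iterates with its own splitting of $A$, and the results are combined by diagonal weights.

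In [2], Frommer and Mayer proved that multisplitting SOR converges for H-matrices when

$$0<\omega<\frac{2}{1+\rho(|D|^{-1}|B|)}. \tag{1.2}$$

In [3], Martins and Trigo obtained the same range for the MUSMAOR method, which has a forward and a backward sweep and separate relaxation factors in every row. As $\rho(|D|^{-1}|B|)\to1$, this range leaves no room for overrelaxation. For SSOR with a single splitting and a scalar factor, Neumaier and Varga [4] found a larger, sharp bound, which also tends to 1.

For positive definite matrices, sequential sweeps converge with all factors in $(0,2)$, by the Ostrowski–Reich argument [5]. The parallel theorem in [1] for such matrices requires scalar weights, and the parallel smoothers in [6] secure convergence by enlarging the diagonal. The effect of overlap was studied in [7] for M-matrices. In [8], Shin, Zavala and Anitescu bounded it for positive definite matrices and exact local solves, in terms of condition numbers and the coupling between subdomains.

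In this paper we determine how far overlap improves (1.2) for the SOR form of the method in [3], when $A$ is a symmetric H-matrix with positive diagonal. Section 4 gives convergence conditions that are independent of the order, the ordering and the condition number of $A$, the number of processors and the weights. For one sweep, a single layer of overlap already allows factors up to $1.03$ on the whole class. Section 5 gives examples showing that the required overlap is asymptotically exact as $\omega\to2$. It also shows that neither symmetry nor the H-matrix property can be omitted. We know of no earlier uniform bounds of this kind.

## 2. Multisplitting algorithms

Write $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular. A multisplitting consists of non-negative diagonal matrices $E_i$ with $\sum_iE_i=I$, and decompositions

$$B=L_i+U_i+W_i,\qquad |B|=|L_i|+|U_i|+|W_i|,\qquad i=1,\dots,\alpha, \tag{2.1}$$

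with $L_i$ strictly lower and $U_i$ strictly upper triangular. The second equality excludes cancellation and is used implicitly in the proof in [3]. It gives $|L|=|L_i|+|L-L_i|$ and $|W_i|=|L-L_i|+|U-U_i|$.

The SOR form of the MUSMAOR method ($R_j=\Omega_j$ in [3]) has the iteration matrix

$$\ell_M=\sum_iE_i\ell_i,\qquad \ell_i=[I-(D-\Omega_2U_i)^{-1}\Omega_2A]\,[I-(D-\Omega_1L_i)^{-1}\Omega_1A], \tag{2.2}$$

where $\Omega_1,\Omega_2$ are diagonal.

**Definition 1.** *A multisplitting has overlap $k$ if*

$$E_i|B|^j|W_i|=0,\qquad 0\le j<k,\quad i=1,\dots,\alpha. \tag{2.3}$$

**Definition 2.** *A multisplitting is of subdomain type if there are index sets $S_i\supseteq\operatorname{supp}E_i$ such that $L_i$ and $U_i$ agree with $L$ and $U$ on $S_i\times S_i$ and vanish elsewhere.*

A subdomain multisplitting has overlap $k$ whenever each $S_i$ contains all indices within distance $k$ of $\operatorname{supp}E_i$ in the graph of $A$. This is the usual meaning of $k$ layers of overlap.

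For a bound $\omega$ on the relaxation factors, we consider three families of methods and attach an exponent $a$ to each.

TABLE

| Diagonal entries of $\Omega_1$ | Diagonal entries of $\Omega_2$ | Multisplitting | $a$ | Family |
|---|---|---|---|---|
| in $(0,\omega]$ | $0$ | any | $1/2$ | (I) |
| in $(0,\omega]$ | in $(0,\omega]$ | subdomain type | $1$ | (II) |
| in $(0,\omega]$ | in $(0,\omega]$ | any | $3/2$ | (III) |

## 3. Notation and auxiliary results

Inequalities and absolute values are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\|x\|_A^2=x^TAx$. A matrix with nonsingular diagonal is an H-matrix if $\rho(|D|^{-1}|B|)<1$. A Stieltjes matrix is a symmetric nonsingular M-matrix.

**Definition 3.** *For $0<\nu\le1$, let $\mathcal H_\nu$ be the class of symmetric H-matrices, of any order, with positive diagonal and $\rho(D^{-1}|B|)\le\nu$.*

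Unless stated otherwise, $1\le\omega<2$ and $k\ge1$. We put

$$\gamma=2-\omega,\qquad q=\frac{\nu\omega}{2},\qquad \eta_d=\frac{q^{d+1}}{\sqrt{1-q^2}},\qquad \eta=\eta_k.$$

Then $\gamma\le2(1-q)$ and $\nu\le2q$.

Passing to $D^{-1/2}AD^{-1/2}$ changes $\ell_M$ by a similarity, so we assume $D=I$. A matrix $A\in\mathcal H_\nu$ is then positive definite with $\|A\|\le2$, and $|B|$, $|L|$, $|U|$ have norm at most $\nu$.

We compare (2.2) with the sequential method. For a vector $x$, let $r=-Ax$ and define the increments of the sweeps by

$$\begin{aligned}\delta&=\Omega_1(r+L\delta), & \varepsilon&=\Omega_2(r-A\delta+U\varepsilon),\\ \delta^i&=\Omega_1(r+L_i\delta^i), & \varepsilon^i&=\Omega_2(r-A\delta^i+U_i\varepsilon^i).\end{aligned}$$

Put $g=\delta+\varepsilon$, $z=x+g$ and $e^i=z-\ell_ix$. Thus $z$ is the sequential iterate, and $\ell_Mx=z-\sum_iE_ie^i$. Finally, put

$$C=\Omega_1+\Omega_2-\Omega_1\Omega_2,\qquad f^i=(U-U_i)g-W_i\delta^i.$$

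**Lemma 1.** *For any $A$ with $D=I$ and any diagonal $\Omega_1,\Omega_2$, there are vectors $\sigma^i,\tau^i$ such that*

$$\delta-\delta^i=\Omega_1\sigma^i,\qquad \sigma^i=L_i\Omega_1\sigma^i+(L-L_i)\delta, \tag{3.1}$$

$$e^i=\Omega_1\sigma^i+\Omega_2\tau^i,\qquad \tau^i=(I-\Omega_1)\sigma^i+U_ie^i+f^i. \tag{3.2}$$

*In particular,*

$$e^i=C\sigma^i+\Omega_2(U_ie^i+f^i). \tag{3.3}$$

*Proof.* Take $\sigma^i=L\delta-L_i\delta^i$ and $\tau^i=-A\Omega_1\sigma^i+U\varepsilon-U_i\varepsilon^i$. This gives (3.1) and $\varepsilon-\varepsilon^i=\Omega_2\tau^i$. The formula for $\tau^i$ is the sum of the identities

$$\begin{aligned}U\varepsilon-U_i\varepsilon^i&=U_i\Omega_2\tau^i+(U-U_i)\varepsilon,\\ -A\Omega_1\sigma^i&=(I-\Omega_1)\sigma^i+U_i\Omega_1\sigma^i+(U-U_i)\delta-W_i\delta^i.\end{aligned}$$

The second follows from (3.1) and $A=I-L_i-U_i-W_i$. □

We write $\sigma=\sum_iE_i\sigma^i$ and $\tau=\sum_iE_i\tau^i$. The next lemma is the classical identity behind the Ostrowski–Reich theorem.

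**Lemma 2.** *If $A$ is positive definite and $\Omega_1$ is nonsingular, then*

$$A(x+\delta)=(I-\Omega_1^{-1}-U)\delta,\qquad \|x+\delta\|_A^2=\|x\|_A^2-\delta^T(2\Omega_1^{-1}-I)\delta.$$

*The same holds with $x,\delta,\Omega_1,U$ replaced by $x+\delta,\varepsilon,\Omega_2,L$.*

*Proof.* Use $Ax=(L-\Omega_1^{-1})\delta$ and $\|x+\delta\|_A^2-\|x\|_A^2=\delta^T(Ax+A(x+\delta))$. The backward sweep is treated in the same way. □

The following estimate bounds the errors of all processors by a single vector. Its proof is a weighted form of Schur's test.

**Lemma 3.** *Let $A\in\mathcal H_\nu$ and $0\le\Omega_1\le\omega I$, and let the overlap be $k$. There is a diagonal matrix $P$, $0\le P\le I$, such that:*

*(i) $w^T|L|v\le\nu\|P^{1/2}w\|\,\|(I-P)^{1/2}v\|$ for $v,w\ge0$;*

*(ii) $\|(\omega|U|)^j\|=\|(\omega|L|)^j\|\le2q^j$ for $j\ge0$;*

*(iii) there are vectors $h_d=P^{1/2}\hat h_d\ge0$ with $\|\hat h_d\|\le2\eta_d\|(I-P)^{1/2}\delta\|$, for which $\omega|\sigma^i|\le h_0$ for all $i$, and $\omega|\sigma|\le h_k$.*

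*Proof.* The Perron vectors of the irreducible components of $|B|$ give $\xi>0$ with $|B|\xi\le\nu\xi$. Define $P$ by $|L|\xi=\nu P\xi$. Symmetry gives

$$\xi^T|L|\le\nu\,\xi^T(I-P). \tag{3.4}$$

Let $Q(v)$ have entries $v_l^2/\xi_l$, so that $\xi^TQ(v)=\|v\|^2$. If $G,G'\ge0$ and $G+G'\le|L|$, the Cauchy–Schwarz inequality in each row gives

$$Q(Gv+G'w)\le\nu P\,[GQ(v)+G'Q(w)]. \tag{3.5}$$

Hence $|L|v\le P^{1/2}\hat v$, where $\hat v\ge0$ is defined by $Q(\hat v)=\nu|L|Q(v)$. By (3.4), $\|\hat v\|\le\nu\|(I-P)^{1/2}v\|$. This proves (i).

Put $V_0=\omega^2\nu|L|$ and $V=PV_0$. From (3.4) and $P(I-P)\le I/4$ we obtain

$$\xi^TV_0\le4q^2\xi^T(I-P),\qquad \xi^T(I-P)V\le q^2\xi^T(I-P).$$

Therefore

$$\xi^TV_0V^{j-1}\le4q^{2j}\xi^T(I-P),\qquad j\ge1. \tag{3.6}$$

By (3.5), $Q((\omega|L|)^jv)\le V^jQ(v)$, so (3.6) proves (ii).

Define $\hat h_d\ge0$ by $Q(\hat h_d)=\sum_{j>d}V_0V^{j-1}Q(\delta)$. Its norm bound follows from (3.6), and $Q(h_d)=\sum_{j>d}V^jQ(\delta)$. By (3.1), the vector $u=\omega|\sigma^i|$ satisfies $u\le\omega(|L_i|u+|L-L_i||\delta|)$. Applying (3.5) and iterating, since $V$ is nilpotent, we get

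$$Q(u)\le\sum_{j\ge0}V^j\,\omega^2\nu P|L-L_i|\,Q(\delta).$$

The term with index $j$ is at most $V^{j+1}Q(\delta)$, so $u\le h_0$. On $\operatorname{supp}E_i$ the terms with $j<k$ vanish by (2.3), so $E_iu\le E_ih_k$. Summing over $i$ completes (iii). □

## 4. Convergence results

**Theorem 1.** *Let $A\in\mathcal H_\nu$. Every method of family (I) with overlap $k$ converges if*

$$4\eta^2+\eta\sqrt{16\eta^2+(2+\nu-2/\omega)^2}<\frac2\omega-1. \tag{4.1}$$

*In particular, it converges if $2-\omega\ge5\eta$.*

*Proof.* Let $x\ne0$, so that $\delta\ne0$. Since $\ell_Mx=z-\Omega_1\sigma$, Lemma 2 and $\|A\|\le2$ give

$$\|\ell_Mx\|_A^2-\|x\|_A^2\le\sum_l\varphi_l\big((\Omega_1)_{ll}\big)+2\delta^TL\Omega_1\sigma,$$

where

$$\varphi_l(w)=-(2/w-1)\delta_l^2+2|w-1|\,|\sigma_l\delta_l|+2w^2\sigma_l^2.$$

This function is nondecreasing for $w\ge1$. For $0<w\le1$,

$$\varphi_l(1)-\varphi_l(w)=2(1-w)\left[\delta_l^2/w-|\sigma_l\delta_l|+(1+w)\sigma_l^2\right]\ge0.$$

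Thus each term of the sum is at most $\varphi_l(\omega)$.

Put $X=\|P^{1/2}\delta\|$ and $Y=\|(I-P)^{1/2}\delta\|$. Lemma 3 and $P(I-P)\le I/4$ give

$$h_k^T|\delta|\le2\eta XY,\qquad |\delta|^T|L|h_k\le\nu\eta XY,\qquad \|h_k\|\le2\eta Y.$$

Consequently

$$\|\ell_Mx\|_A^2-\|x\|_A^2\le-\frac\gamma\omega(X^2+Y^2)+2\eta\Big(2+\nu-\frac2\omega\Big)XY+8\eta^2Y^2.$$

The last two terms form a quadratic form whose largest eigenvalue is the left side of (4.1). Hence (4.1) implies $\|\ell_M\|_A<1$.

If $\gamma\ge5\eta$, then $\omega$ times the left side of (4.1) is at most

$$\eta(8\omega\eta+3\omega-2)\le\eta\left[4+\gamma(8\omega/5-3)\right]<5\eta\le\gamma.\qquad\square$$

Taking $\nu=1$ in (4.1) gives the following admissible bounds for all of $\mathcal H_1$. On this class, (1.2) guarantees only $\omega\le1$.

| $k$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\omega$ | 1.03 | 1.18 | 1.40 | 1.57 | 1.90 |

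With two sweeps, the remainder $W_i$ passes the result of the first sweep into the second. This changes the exponent.

**Theorem 2.** *Let $A\in\mathcal H_\nu$ and $K=k+1/(1-q)$. With the exponent $a$ from the table, every method of family (II) or (III) with overlap $k$ converges if*

$$2-\omega\ge400\,\zeta,\qquad \zeta=q^{k+1}\left[(1-q)^{-a}+2K(1+\gamma K)\right]. \tag{4.2}$$

*Proof.* Let $x\ne0$ and $\Delta=(\|\delta\|^2+\|\varepsilon\|^2)^{1/2}$. With $G_i=(I-U_i\Omega_2)^{-1}$, equations (3.2) and (3.3) give

$$\tau^i=(I-\Omega_1)\sigma^i+G_if^i+G_iU_iC\sigma^i. \tag{4.3}$$

We estimate the three terms after weighting by $E_i$. For the first, Lemma 3 gives

$$\|(I-\Omega_1)\sigma\|\le\|\sigma\|\le2q^{k+1}(1-q)^{-a}\Delta. \tag{4.4}$$

For the second, in family (III) we have $|f^i|\le|W_i|v$ with $v=|g|+|\delta|+h_0$. In family (II), only the entries of $f^i$ in $S_i$ enter $E_iG_if^i$. These involve $\delta^i$ only outside $S_i$, where it equals $\Omega_1r=\delta-\Omega_1L\delta$. There we may therefore take $v=|g|+|\Omega_1r|$.

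In both cases $v$ is independent of $i$, and $\|v\|\le5(1-q)^{1-a}\Delta$. By (2.3) and Lemma 3(ii),

$$\Big\|\sum_iE_iG_if^i\Big\|\le\Big\|\sum_{j\ge k}(\omega|U|)^j|B|v\Big\|\le20q^{k+1}(1-q)^{-a}\Delta. \tag{4.5}$$

For the third term, note that $C\ge0$ and

$$|G_iU_iC\sigma^i|\le\sum_{j,j'\ge0}|U|(\Omega_2|U|)^jC(|L|\Omega_1)^{j'}|L-L_i||\delta|.$$

The matrix $E_i$ annihilates the terms with $j+j'<k-1$. We use the standard device of an exponential weight. With $t=(1-1/K)/q\ge1$, we obtain

$$\Big|\sum_iE_iG_iU_iC\sigma^i\Big|\le t^{1-k}|U|N|L||\delta|,\qquad N=(I-t\Omega_2|U|)^{-1}C(I-t|L|\Omega_1)^{-1}.$$

Put $M_1=\Omega_1^{-1}-t|L|$, $M_2=\Omega_2^{-1}-t|U|$ and $A_t=(2/\omega)I-t|B|$. Then

$$N=M_2^{-1}\left[M_1+M_2-A_t+(\gamma/\omega)I\right]M_1^{-1}.$$

The eigenvalues of $A_t$ are at least $2/(\omega K)$, and $M_j+M_j^T-A_t$ is positive semidefinite. Hence $\|A_t^{1/2}M_j^{-1}A_t^{1/2}\|\le2$, which gives

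$$\|N\|\le8\|A_t^{-1}\|+\frac{4\gamma}{\omega}\|A_t^{-1}\|^2\le\omega K(4+\gamma K).$$

Moreover, $t^{1-k}=q^{k-1}(1+\frac1{K-1})^{k-1}\le\frac{11}4q^{k-1}$ and $\nu^2\omega\le4q^2$. Thus

$$\Big\|\sum_iE_iG_iU_iC\sigma^i\Big\|\le44q^{k+1}K(1+\gamma K)\Delta. \tag{4.6}$$

By (4.3)–(4.6), $\|\sigma\|\le2\zeta\Delta$ and $\|\tau\|\le22\zeta\Delta$. Lemma 2 gives

$$Az=(I-\Omega_2^{-1}-L)\varepsilon=(I-\Omega_1^{-1}-U)\delta+A\varepsilon,$$

so $\|\Omega_2Az\|\le3\Delta$ and $\|\Omega_1Az\|\le5\Delta$. For $e=\Omega_1\sigma+\Omega_2\tau$ it follows that $|e^TAz|\le76\zeta\Delta^2$ and $\|e\|\le48\zeta\Delta$. Since $\ell_Mx=z-e$, Lemma 2 yields

$$\|\ell_Mx\|_A^2-\|x\|_A^2\le\left(-\gamma/2+152\zeta+4608\zeta^2\right)\Delta^2.$$

This is negative because $400\zeta\le\gamma\le1$. □

## 5. Divergence results

The first three examples are built from a connected graph of linearly ordered *sites*. Its edges are called *strong* or *weak*, and have symmetric non-negative weight matrices $B_0$ and $B_1$ respectively. Each site $v$ carries two consecutive indices $(v,s)$, $s=\pm1$. We set

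$$A=I-B,\qquad B=B_0\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}+B_1\otimes I_2. \tag{5.1}$$

If all row sums of $B_0+B_1$ are at most $\nu$ and one is smaller, then $\rho(B)<\nu$. In that case $A$ is a Stieltjes matrix in $\mathcal H_\nu$.

A vector is *odd*, with value $x_v$ at $v$, if $x_{(v,s)}=sx_v$. It is *even* if its entries do not depend on $s$. Strong edges annihilate odd vectors and act with their full weight on even vectors. Removing one index of a pair destroys the cancellation, and the resulting error travels along the strong edges.

All weights in the examples are 0 or 1. Rows that are not explicitly assigned to a splitting belong to one further splitting, with $W_i=0$.

**Theorem 3.** *If $2-\omega\le\eta/7$, there are a Stieltjes matrix in $\mathcal H_\nu$ and a subdomain multisplitting with overlap $k$ and $\alpha=5$ such that $\rho(\ell_M)>1$ for $\Omega_1=\omega I$, $\Omega_2=0$.*

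*Proof.* Put

$$\theta=\frac{\gamma}{4\omega},\qquad \Phi=\Big(\sum_{j=0}^{m-1}q^{4j}\Big)^{1/2},\qquad \phi_j=\frac{q^{2j-2}}{\Phi}\quad(1\le j\le m),$$

with $m$ so large that $\Phi^2>1/(2(1-q^2))$. For $c=1,2$, take a path

$$t^c,\ v_1^c,\dots,v_k^c,\ u_1^c,\dots,u_m^c.$$

Its edges are strong, with weight $\nu/2$ as far as $u_1^c$ and weight $q\nu/2$ afterwards. Join $u_j^c$ to $t^{3-c}$ by a weak edge of weight $\theta\phi_j$. Order $t^1,t^2$ first, and then the rest of each path as listed.

We have $\gamma\le4q(1-q)$. For $q\ge1/2$ this follows from $\gamma\le2(1-q)$. For $q<1/2$ it follows from the hypothesis, which gives $\gamma\le q$. Hence $\theta\le\nu(1-q)/2$, so all row sums are at most $\nu$, and those at $t^c$ are smaller.

For $i=(c,s)$, let $S_i$ omit only $(t^c,s)$, and assign the rows $(u_j^c,s)$, $1\le j\le m$, to this splitting. Every walk from $u_j^c$ to $t^c$ crosses one of the paths $v_1,\dots,v_k$. Thus the multisplitting has overlap $k$.

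Let $x(X,Y)$ be the odd vector with value $X$ at each $t^c$, value $Y\phi_j$ at each $u_j^c$, and zero elsewhere. The sequential sweep maps it to $x(X',Y')$, where

$$X'=(1-\omega)X+\omega\theta Y,\qquad Y'=(1-\omega)Y+\omega\theta X'. \tag{5.2}$$

Put $d=X'-X$. By (3.1), $e^i=\omega\sigma^i$ vanishes at $t^1,t^2$, is even along path $c$, and equals $qsd/2$ at $v_1^c$. It is multiplied by $q$ at each step up to $u_1^c$, and by $q^2$ afterwards. Therefore

$$\ell_M\,x(X,Y)=x\big(X',\,Y'-\kappa(X'-X)\big), \tag{5.3}$$

where $\kappa=q^{k+1}\Phi/2$. The characteristic polynomial of this two-dimensional map is

$$\chi(\lambda)=(\lambda+\omega-1)^2-\omega\theta\,[\omega\theta\lambda+\kappa(1-\lambda)].$$

Since $\chi(-1)=17\gamma^2/16-\gamma\kappa/2$, there is an eigenvalue below $-1$ whenever

$$\kappa>17\gamma/8. \tag{5.4}$$

Here $\kappa>\eta/\sqrt8\ge7\gamma/\sqrt8$, so (5.4) holds. □

Thus the simple condition in Theorem 1 is sharp within a factor of 35, for every $k$ and $\nu$.

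For two sweeps we use the butterfly graph, familiar from the fast Fourier transform. The butterfly of height $H$ has sites $(j,\beta)$, with level $0\le j\le H$ and $\beta\in\{0,1\}^H$, ordered by level. The sites $(j-1,\beta)$ and $(j,\beta')$ are adjacent when $\beta$ and $\beta'$ agree outside position $j$.

Let $T(v)$ consist of $v$ and all sites reached from it by ascending butterfly edges. Every site of $T(v)\setminus\{v\}$ has one lower neighbour in $T(v)$ and one outside, which we call a *side site*. Both upper neighbours of a side site lie in $T(v)$. The lower neighbours of a site outside $T(v)$ also lie outside it.

**Theorem 4.** *If*

$$2-\omega\le\frac{q^3\eta}{100(1-q)},$$

*then some method of family (III) with overlap $k$ has $\rho(\ell_M)>1$ for a Stieltjes matrix in $\mathcal H_\nu$.*

*Proof.* Keep $\theta,\Phi,\phi_j$ from Theorem 3, and take two butterflies of height $m$, labelled $c=1,2$. To each site $v=(0,\beta)$ of butterfly $c$, attach a new site $t^{c,\beta}$ and a new path

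$$v,\ v_1^{c,\beta},\dots,v_k^{c,\beta},\ u_1^{c,\beta},\dots,u_m^{c,\beta}.$$

All these edges are strong. The butterfly edges and the two new edges at $v$ have weight $\nu/4$. The remaining path edges have the weights of Theorem 3. Join $u_j^{c,\beta}$ to $t^{3-c,\beta}$ by a weak edge of weight $\theta\phi_j$. Again $\theta\le\nu(1-q)/2$, and the row sum condition holds.

Order all the sites $t$ first, then each path as $u_m,\dots,u_1,v_k,\dots,v_1$, and then the butterflies. For the moment, let the entries of $(\Omega_1,\Omega_2)$ be $(\omega,0)$ at the sites $t$, $(0,\omega)$ at the new path sites, and $(\omega,\omega)$ on the butterflies.

For $i=(c,\beta,s)$, let $v=(0,\beta)$ in butterfly $c$. Place the following entries of $B$, together with their transposes, in $W_i$:

- all entries joining $T(v)$ to its side sites;
- all strong entries at the indices $(t^{c,\beta'},s)$ with $\beta'\ne\beta$.

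All other entries go to $L_i$ and $U_i$. Assign the rows $(u_j^{c,\beta},s)$ to this splitting. A walk from these rows to a nonzero row of $W_i$ crosses a whole path $v_1,\dots,v_k$, so (2.3) holds.

Define $x(X,Y)$ as before, for all $c$ and $\beta$. The sequential method again acts by (5.2). Its first increment $\delta$ is odd, with value $d=X'-X$ at the sites $t$ and zero elsewhere.

By (3.1), $\sigma^i$ vanishes on $T(v)$ and on the new path sites. At the sites of butterfly $c$ in level $j$ and outside $T(v)$, it is even and

$$\omega\sigma^i=-\delta^i=\tfrac14q^{j+1}sd.$$

Hence $\omega f^i=\frac18q^{j+1}sd$ on level $j\ge1$ of $T(v)$, while $f^i=0$ at $v$ and on its path. Solving (3.3) downwards gives

$$e^i=\tfrac18\,qsd\sum_{j=1}^mq^{2j}\quad\text{at }v.$$

On the way to $u_j^{c,\beta}$ this value is multiplied by $q^{k+1}q^{2j-2}/2$. Thus (5.3) holds with

$$\kappa=\tfrac1{16}\,q^{k+2}\,\Phi\sum_{j=1}^mq^{2j}.$$

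For large $m$,

$$\kappa>\frac{q^3\eta}{32\sqrt2\,(1-q)}\ge\frac{100\gamma}{32\sqrt2}>\frac{17\gamma}8.$$

By (5.4), $\rho(\ell_M)>1$. By continuity, this remains true when the zero relaxation factors are replaced by sufficiently small positive ones. □

**Theorem 5.** *If*

$$2-\omega\le\frac{q^{k+4}}{50(1-q)},$$

*there are a Stieltjes matrix in $\mathcal H_\nu$ and a subdomain multisplitting with overlap $k$ such that $\rho(\ell_M)>1$ for $\Omega_1=\Omega_2=\omega I$.*

*Proof.* The hypothesis and $\gamma\le2(1-q)$ give $\gamma\le1/5$. Let $m=\lceil1/(2(1-q))\rceil$. Since $q^{q/(1-q)}\ge\exp(-1)$, we have $mq^{k+2m+1}>8\gamma$. Choose $\bar\nu<\nu$ so close to $\nu$ that $\bar q=\bar\nu\omega/2$ satisfies

$$\kappa:=\frac\omega8\,m\,\bar q^{\,k+2m+1}>\omega\gamma. \tag{5.5}$$

Then fix $\theta>0$ with $\bar\nu+\theta<\nu$ and $(m+1)\theta<\nu$.

Take a butterfly with edge weights $\bar\nu/4$ and select blocks $I_1,\dots,I_J$, $J\ge4$, of $m$ consecutive levels each. The first block begins at level 0, there are $k$ levels between successive blocks, and there is one level above $I_J$.

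For each word $\beta$, add an ascending path of $k$ new sites, ordered between levels 0 and 1. Join its first site to $(0,\beta)$ and its last site to every $(j,\beta)$ with $j\in I_J$. All new edges have weight $\theta$. All edges are strong, and all row sums are below $\nu$.

Let $x$ be odd, with a constant value $x_j$ on each level $j$ of a block, and zero elsewhere. Then $Lx=Ux=0$, so

$$\delta=-\omega x,\qquad z=(1-\omega\gamma)x,\qquad C=\omega\gamma I.$$

For any subdomain splitting, $\delta^i=\delta$ outside $S_i$.

Give each index $(v,s)$, with $v$ in a level $l\in I_p$, its own subdomain $S_i$. It will omit only indices in other blocks. Distinct blocks have distance greater than $k$, so the multisplitting has overlap $k$.

*Case $p<J$.* Omit $(w,-s)$ for all side sites $w$ of $T(v)$ in $I_{p+1}$. If $p=1$, also omit both indices of every site in the lowest level of $I_3$. A completely omitted level contributes nothing to $(L-L_i)\delta$ or $f^i$ on $S_i$, because $\delta$ and $g$ are odd.

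On $S_i$, the vector $(L-L_i)\delta$ equals $\bar qsx_j/4$ on level $j+1$ of $T(v)$ for $j\in I_{p+1}$, and vanishes elsewhere. By (3.1), each such contribution to $\sigma^i$ ascends $T(v)$ with factor $\bar q/2$ per level. It stops at the top or below the omitted level. On $T(v)$, within $S_i$, we have $f^i=-(L-L_i)\delta$.

An added path leads upwards from $T(v)$ only when $l=0$. In that case $p=1$, and $\sigma^i$ and $f^i$ vanish on the path and on all sites reached from it by ascending. The path therefore contributes nothing to (3.3). Solving (3.3) down $T(v)$, we find

$$e^i_{(v,s)}=-s\sum_{j\in I_{p+1}}F_{lj}x_j,\qquad F_{lj}=\frac\omega4\,\bar q^{\,j+2-l}(1-\gamma\psi_j),$$

where $\psi_j\le2$ is a partial sum of $\sum_{h\ge0}(\bar q^2/2)^h$. Since $j-l\le k+2m-1$ and $1-\gamma\psi_j\ge1/2$, these coefficients are positive and their sum is at least $\kappa$.

*Case $p=J$.* Omit $(w,s)$ for all sites $w$ in level 0. On $S_i$, the vector $\sigma^i$ is then $-sx_0$ times a non-negative even vector. Also $f^i=0$ on $T(v)$. Hence $e^i_{(v,s)}=-sF_{l0}x_0$. The contribution of the added path alone gives

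$$F_{l0}\ge\kappa_0:=\tfrac12\,\omega\gamma(\omega\theta)^{k+1}>0.$$

This coefficient depends only on the level of $v$, since adding a fixed binary word modulo 2 preserves the construction.

Set all other entries of $F$ to zero. Our space of vectors is invariant under $\ell_M$, which acts on it as $(1-\omega\gamma)I+F$. The matrix $F$ is non-negative and block cyclic, and every row sum of $F^J$ is at least $\kappa^{J-1}\kappa_0$. Neither $\kappa$ nor $\kappa_0$ depends on $J$, so (5.5) gives $\rho(F)>\omega\gamma$ for large $J$. By the Perron–Frobenius theorem, $\ell_M$ has the eigenvalue $1-\omega\gamma+\rho(F)>1$. □

We now combine the upper and lower bounds. Let $k_a(\omega,\nu)$ be the least $k\ge1$ such that every method with overlap $k$, in the family with exponent $a$, converges for every $A\in\mathcal H_\nu$. For large $k$, let $\omega_a(k)$ be the supremum of those $\omega\in[1,2)$ with $k_a(\omega,1)\le k$.

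**Theorem 6.** *As $\omega\to2$, uniformly for $1/2\le\nu\le1$,*

$$k_a(\omega,\nu)\,\ln\frac1q=\ln\frac1\gamma+a\ln\frac1{1-q}+O\Big(\ln\ln\frac1\gamma\Big). \tag{5.6}$$

*For family (I) the error term is $O(1)$. Consequently, as $k\to\infty$,*

$$\omega_a(k)=2-\frac{c\ln k+O(\ln\ln k)}{k},$$

*where $c=3,4,5$ for families (I), (II), (III), respectively.*

*Proof.* Let $\Lambda=\ln(1/\gamma)+a\ln(1/(1-q))$. Then $\ln(1/\gamma)\le\Lambda\le\frac52\ln(2/\gamma)$, and $q\ge1/4$. Theorems 3–5 give divergence whenever $k\ln(1/q)\le\Lambda-c_0$, for an absolute constant $c_0$. For family (I), Theorem 1 gives convergence when $k\ln(1/q)\ge\Lambda+\ln5$.

For families (II) and (III), take $k=\lceil(\Lambda+3\ln\Lambda)/\ln(1/q)\rceil$. Then $(1-q)K$ and $\gamma K$ are $O(\Lambda)$. Since $a\ge1$,

$$\zeta=O\big(q^k(1-q)^{-a}\Lambda^2\big)=O(\gamma/\Lambda).$$

Thus Theorem 2 applies for small $\gamma$, which proves (5.6).

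For $\nu=1$ we have $1-q=\gamma/2$, and (5.6) becomes

$$\gamma\,k_a(\omega,1)=(2+2a)\ln(1/\gamma)+O(\ln\ln(1/\gamma)).$$

Substitute $\gamma=((2+2a)\ln k\pm c_1\ln\ln k)/k$, with $c_1$ a sufficiently large constant. For large $k$, the plus sign gives $k_a(\omega,1)<k$ and the minus sign gives $k_a(\omega,1)>k$. The families increase with $\omega$, so the last assertion follows. □

Positive definiteness alone is not enough, even when the condition number is close to 1.

**Theorem 7.** *Let $k\ge1$, $0<\omega<2$ and $0<\theta<1/2$, and take $\Omega_1=\omega I$, $\Omega_2=0$. Then $\rho(\ell_M)$ is unbounded over symmetric matrices with unit diagonal and spectrum in $[1-2\theta,1+2\theta]$, and subdomain multisplittings with overlap $k$.*

*Proof.* Let $Z$, of order $d=4^p$, be a Kronecker power of $\frac12\mathbf 1\mathbf 1^T-I_4$. It is symmetric and orthogonal, its entries are $\pm d^{-1/2}$, and its row sums are 1. The positive entries in each row therefore sum to $(1+\sqrt d)/2$.

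Let $B$ be block tridiagonal with levels $0,\dots,k+1$ and zero diagonal blocks. Put $\theta Z$ between levels 0 and 1, and $\theta I_d$ between the other consecutive levels. Then $\|B\|\le2\theta$. Give index $l$ of the last level the subdomain that omits those indices $w$ of level 0 with $Z_{lw}>0$. This multisplitting has overlap $k$.

On vectors that are constant on each level, the sequential sweep acts by the SOR matrix $G$ of $\operatorname{tridiag}(-\theta,1,-\theta)$. By (3.1), $\ell_M$ acts there by

$$G-\kappa\,\mathbf e_{k+1}\mathbf e_0^T(G-I),\qquad \kappa=(\omega\theta)^{k+1}\frac{1+\sqrt d}{2},$$

where the $\mathbf e_j$ are coordinate vectors. Its characteristic polynomial is

$$\det(\lambda I-G)\left[1+\kappa\,\mathbf e_0^T(G-I)(\lambda I-G)^{-1}\mathbf e_{k+1}\right].$$

The matrix $G$ is lower Hessenberg with superdiagonal $\omega\theta$, so $\mathbf e_0^T(G-I)G^k\mathbf e_{k+1}=(\omega\theta)^{k+1}\ne0$. Thus the term multiplying $\kappa$ is not identically zero. As $d\to\infty$, some coefficient of this monic polynomial of degree $k+2$ is unbounded, and hence so is some root. □

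**Remarks**

1. Symmetry is needed. Let $A=I-B$ have order 3, with $b_{12}=b_{23}=b_{31}=\nu<1$ and the other entries of $B$ zero. A single splitting with $W_1=0$ has every overlap. Its SOR eigenvalues satisfy $(\lambda+\omega-1)^3=\lambda(\omega\nu)^3$, which has a root below $-1$ when $\omega>2/(1+\nu)$. Cyclic examples of this kind are classical.

2. The restriction $R_j=\Omega_j$ cannot be replaced by the condition $0\le R_j\le\Omega_j$ of [3]. The choice $R_j=0$, $\Omega_j=\omega I$ gives two relaxed Jacobi steps, for which (1.2) is sharp already for symmetric matrices of order 2.

3. Theorems 3 and 5 use scalar factors, so the constants 3 and 4 are also sharp for ordinary multisplitting SOR and subdomain SSOR. Theorem 4 uses the row-dependent, unsymmetric factors of [3]. For a scalar factor with general two-sweep splittings, our results give only the lower bound 4 and the upper bound 5.

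## References

[1] O'Leary, D.P., White, R.E., Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Algebraic Discrete Methods 6 (1985), 630–640.

[2] Frommer, A., Mayer, G., Convergence of relaxed parallel multisplitting methods, Linear Algebra Appl. 119 (1989), 141–152.

[3] Martins, M.M., Trigo, M.E., On the convergence of a parallel multisplitting generalized iterative method, Novi Sad J. Math. 26, No. 1 (1996), 103–113.

[4] Neumaier, A., Varga, R.S., Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to H-matrices, Linear Algebra Appl. 58 (1984), 261–272.

[5] Varga, R.S., Matrix Iterative Analysis, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[6] Baker, A.H., Falgout, R.D., Kolev, T.V., Yang, U.M., Multigrid smoothers for ultraparallel computing, SIAM J. Sci. Comput. 33 (2011), 2864–2887.

[7] Frommer, A., Pohl, B., A comparison result for multisplittings and waveform relaxation methods, Numer. Linear Algebra Appl. 2 (1995), 335–346.

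[8] Shin, S., Zavala, V.M., Anitescu, M., Decentralized schemes with overlap for solving graph-structured optimization problems, arXiv:1810.00491.
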